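# Sufficiency of Joint Connectivity for Leader Tracking Is Undecidable with One Feedback Arc, Whatever the Constant Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask for which finite families of digraphs joint connectivity guarantees set integral input-to-state stability (SiISS) of the neighbor-based tracking rule, under switching with a dwell time. Shi, Hong and Johansson proved that it does whenever the union of the follower graphs is acyclic. We show that one more arc makes the question undecidable, already with a single leader. No algorithm separates the families for which joint connectivity suffices for every choice of constant weights from those in which one jointly connected signal defeats every such choice. The question is also undecidable for time-varying weights whose upper and lower bounds have any prescribed rational ratio. Finally, we construct a family for which joint connectivity suffices for all constant weights, but not for weights that merely converge to constants.

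## 1 Introduction

Much of the theory of multi-agent coordination deduces collective behavior from the communication graph alone. Such results are valuable because a designer usually knows which links can appear much better than how strong they are.

Joint connectivity is the basic condition for switching topologies. If the network is connected over every window of a fixed length, neighbor-based averaging converges [2, 3]. If it is only connected over every interval $[t,\infty)$, convergence holds for bidirectional links but can fail for directed ones [3]. Further sufficient conditions include cut-balance [4], arc-balance [5] and non-instantaneous reciprocity [6].

For followers guided by moving leaders, Shi, Hong and Johansson [1] proved that set input-to-state stability is equivalent to uniform joint L-connectivity. For SiISS, joint L-connectivity (JLC) is necessary, and they proved it sufficient in two cases: bidirectional follower graphs, and follower graphs with acyclic union [1, Theorems 5.2 and 5.3]. One would like to complete this list, starting with topologies that are almost acyclic.

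Known decidability results point both ways. Consensus under all switchings among finitely many stochastic matrices is decidable [7]. Boundedness of switched linear systems is undecidable in discrete time [8] and in continuous time [9]. The latter results concern numerical matrices on the boundary of stability, so they do not exclude a graph criterion that works for unknown weights.

The closest earlier work concerns probabilistic automata, whose value 1 problem is undecidable [12, 13], even with one random transition [14]. Fijalkow, Gimbert, Horn and Oualhadj [15] proved an inseparability theorem for automata with unspecified probabilities, which is the model for Theorem 4.1. We borrow the race between two copies of an automaton from [12, 13], the supervised reuse of one coin from [14, 15], and von Neumann's method of removing bias [16].

Three difficulties remain in our setting. Averaging never completes a transition in finite time. With one feedback arc, the supervisor must travel through the same arc as the computation it supervises. And von Neumann's method fails when the weights fluctuate freely.

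Our results are as follows. All concern one leader, switching with a dwell time, and families whose follower union becomes acyclic when one arc is deleted.

- No algorithm separates the families for which JLC is sufficient for all constant weights from those for which it is sufficient for none.
- For each rational $\rho\ge1$, it is undecidable whether JLC is sufficient for all time-varying follower weights in $[a_*,\rho a_*]$.
- Each rational $\rho\ge1$ is the exact weight ratio tolerated by some family. Another family tolerates all constant weights, but not all convergent ones.

Section 2 formulates the problem. Section 3 builds networks that execute programs and estimates their convergence. Sections 4 and 5 treat constant and time-varying weights, and Section 6 concludes.

## 2 Problem Formulation

We first describe the undecidable problem used below. A *coin automaton* $\mathcal A$ has a finite state set $Q$, an initial state $q_0$, a finite alphabet $\Sigma$, maps $\delta_0,\delta_1:Q\times\Sigma\to Q$, and a payoff $f:Q\to\{-1,0,1\}$. On each letter it applies $\delta_0$ or $\delta_1$ according to a fresh fair bit. Let $\pi^\pm(\omega)$ be the probability that the state reached on the word $\omega$ has payoff $\pm1$. The word is *positive* if $\pi^+(\omega)>\pi^-(\omega)$.

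The only external theorem needed is the following [10, 11]: it is undecidable whether a finite probabilistic automaton, with one initial state and rational transition probabilities, accepts some word with probability greater than $1/2$.

**Lemma 2.1** *It is undecidable whether a coin automaton has a positive word.*

Proof: See Appendix A.1. □

Next consider $n$ followers and one leader. An arc $(j,i)$ means that follower $i$ sees $j$. No arc enters the leader. A *library* $\mathcal P$ is a finite set of such digraphs, called *modes*, on a common node set. It has *one feedback arc* if deleting one arc makes the union of its modes acyclic.

Let $\sigma:[0,\infty)\to\mathcal P$ be piecewise constant. Its maximal intervals of constancy are the *switching intervals*. With one leader, the model of [1] is

$$
\begin{aligned}
\dot y&=u(y,t),\\
\dot x_i&=\sum_{j\in N_i(\sigma(t))}a_{ij}(x,y,t)(x_j-x_i)+L_i(\sigma(t))\,b_i(x,y,t)(y-x_i)+w_i(t).
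\end{aligned}\tag{1}
$$

Here $x_i,y\in\mathbb R^d$, and $N_i$ is the set of followers seen by $i$. The factor $L_i$ is $1$ if $i$ sees the leader and $0$ otherwise. The weights are continuous. We write $z=(u,w)$ and $|x|_{\mathcal L}=\max_i|x_i-y|$.

**Assumption 1** (Dwell Time) Consecutive switching instants are at least $\tau_D>0$ apart.

**Assumption 2** (Bounded Weights) There are constants with $0<a_*\le a_{ij}\le a^*$ and $b_i\ge b_*>0$.

**Definition 2.1** The signal is *JLC* if, for every $t$, each follower is reachable from the leader in the union of the modes used on $[t,\infty)$.

**Definition 2.2** System (1) is *SiISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy
$$|x(t)|_{\mathcal L}\le\beta(|x(0)|_{\mathcal L},t)+\int_0^t\gamma(|z(s)|)\,ds .$$
*Tracking fails* if $|x(t)|_{\mathcal L}\not\to0$ for some solution with $z\equiv0$. This excludes SiISS.

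**Definition 2.3** For given weights and $\tau_D$, *JLC is sufficient* for $\mathcal P$ if (1) is SiISS under every JLC signal in $\mathcal P$ satisfying Assumption 1.

## 3 Convergence Estimation

Along a solution, the weights are functions of time. The errors $x_i-y$ then obey a linear system with inputs $w_i-u$. Its $n\times n$ transition matrix $\Phi(t,s)$ is nonnegative with row sums at most one. With $\|\cdot\|$ denoting the largest row sum,

$$|x(t)|_{\mathcal L}\le\|\Phi(t,0)\|\,|x(0)|_{\mathcal L}+\sqrt2\int_0^t|z(s)|\,ds.\tag{2}$$

We estimate $\Phi$ with a *walker* that moves backward in time. When the arc $(j,i)$ between followers is present, the walker jumps from $i$ to $j$ at rate $a_{ij}$. We call this arc the *jump* $i\rightsquigarrow j$. At a follower $i$ that sees the leader, the walker is killed at rate $b_i$. The function $r\mapsto\Phi(t,t-r)$ solves the forward equation of this process. Hence $\Phi(t,s)_{ij}$ is the probability that a walker started at $i$ at time $t$ is alive and at $j$ at time $s$.

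**Programs.** Take a finite set of *cells*. It contains $\mathsf{hub}$, $\mathsf{acc}$, and some *coin cells*, divided into *heads* and *tails* cells. A token occupies one cell. There are two kinds of instructions with *source* $c$:

- $\mathrm{Move}(c,c')$ sends a token in $c$ to $c'$.
- $\mathrm{Toss}(c)$ sends a token in $c$ to a random coin cell.

A token outside $c$ is unaffected. Each occurrence of a toss may have its own law, and its *bias* is the probability of reaching a heads cell.

A *program* is a finite digraph whose vertices are labeled by instructions, with some vertices declared initial and some terminal. A *run* is a walk from an initial to a terminal vertex. We assume that every vertex lies on a run. Given the laws of its tosses, the *acceptance probability* of a run is the probability that a token started in $\mathsf{hub}$ ends in $\mathsf{acc}$.

**The library of a program.** There are four special modes $\mathsf S,\mathsf E,\mathsf R,\mathsf H$. Each program vertex $\ell$ contributes nine more modes $(\ell,j)$, where $j=1,\dots,9$ is the *phase*. The *successor* relation consists of:

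- $\mathsf S\to(\ell,1)$ for initial $\ell$;
- $(\ell,j)\to(\ell,j+1)$ for $j<9$;
- $(\ell,9)\to(\ell',1)$ for each program arc from $\ell$ to $\ell'$;
- $(\ell,9)\to\mathsf E$ for terminal $\ell$.

Switching signals need not respect this relation. Two clocks will penalize those that do not.

The followers are the cells, four nodes $\mathsf{in},\mathsf{out},\mathsf{home},\mathsf{sen}$, and clock positions $A(\mu),B(\mu)$ for the modes $\mu\ne\mathsf R,\mathsf H$. We identify
$$A(\ell,4)=B(\ell,7)=A(\mathsf E)=B(\mathsf E)=\mathsf{in},\qquad A(\ell,5)=B(\ell,8)=\mathsf{out}.$$
Every other $A(\mu)$ or $B(\mu)$ is a separate node, called a *private node* of $\mu$. Thus $\mathsf S$ and each $(\ell,j)$ have at least one private node.

For every successor pair $\mu\to\mu'$, the mode $\mu'$ contains the jumps $A(\mu)\rightsquigarrow A(\mu')$ and $B(\mu)\rightsquigarrow B(\mu')$. The remaining jumps are as follows.

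| Mode | Jumps |
|---|---|
| $\mathsf S$ | $\mathsf{home}\rightsquigarrow$ each of $A(\mathsf S),B(\mathsf S),\mathsf{hub}$ |
| $(\ell,1)$ | source of $\ell$ $\rightsquigarrow\mathsf{in}$ |
| $(\ell,2)$ | $\mathsf{in}\rightsquigarrow\mathsf{out}$ |
| $(\ell,3)$ | $\mathsf{out}\rightsquigarrow c'$ for $\mathrm{Move}(c,c')$; $\mathsf{out}\rightsquigarrow$ each coin cell for a toss |
| $\mathsf E$ | $\mathsf{acc}\rightsquigarrow\mathsf{in}$ |
| $\mathsf R$ | $\mathsf{in}\rightsquigarrow\mathsf{out}$ |
| $\mathsf H$ | $\mathsf{out}\rightsquigarrow\mathsf{home}$ |

In each mode, all followers see the leader, with three exceptions:

1. the endpoints of the jumps of that mode;
2. the cells, in a mode $(\ell,j)$, except that the source of $\ell$ does see the leader when $j=2$;
3. the sentinel $\mathsf{sen}$, in every mode other than $\mathsf H$.

Different modes have different sets of jumps, so they are different digraphs.

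**Lemma 3.1** *The library has the following properties.*

*(i) It has one feedback arc.*

*(ii) Within a mode, no jump starts where another ends. Only $\mathsf{home}$ in $\mathsf S$, and $\mathsf{out}$ in phase 3 of a toss, start more than one jump.*

*(iii) The node $\mathsf{in}$ sees the leader in phases 3, 6 and 9. The node $\mathsf{out}$ sees it in phases 1, 4 and 7 and in $\mathsf E$.*

*(iv) A private node of $\mu$ sees the leader in all modes other than $\mu$ and its successors. If $\mu\to\mu'\to\mu''$, then $A(\mu)$ and $B(\mu)$ see the leader in $\mu''$.*

Proof: Order the followers as follows: $\mathsf{sen},\mathsf{out},\mathsf{home},A(\mathsf S),B(\mathsf S)$; the cells; the private $A$-nodes by phases $6,7,8,9,1,2,3$; the private $B$-nodes by phases $9,1,\dots,6$; and $\mathsf{in}$. Every jump except $\mathsf{in}\rightsquigarrow\mathsf{out}$ goes forward, which proves (i).

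The nodes $\mathsf{in}$ and $\mathsf{out}$ serve the cells in phases 1–3, clock $A$ in phases 4–6, and clock $B$ in phases 7–9. Each triple enters $\mathsf{in}$, crosses to $\mathsf{out}$, and leaves $\mathsf{out}$, in that order. Together with the table, this gives (ii) and (iii).

A private node of $\mu$ is an endpoint of a jump only in $\mu$ and its successors. The phases show that $\mu''$ is none of these modes. For positions that are not private, (iv) follows from (iii). □

A signal *executes* a run if consecutive switching intervals, read backward in time, carry $\mathsf S$, the nine modes of each vertex of the run, and $\mathsf E$. To each toss we assign the law of the destination of a walker that begins the phase 3 interval at $\mathsf{out}$, conditioned on jumping in that interval. Its bias is therefore a weighted average, over that interval, of

$$h(t)=\frac{\sum_{c\text{ heads}}a_{\mathsf{out},c}}{\sum_{c\text{ coin}}a_{\mathsf{out},c}}.\tag{3}$$

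This defines the acceptance probability of an executed run. The next two lemmas relate it to tracking.

**Lemma 3.2** *Let $\sigma$ be JLC. Suppose there are $t_0$ and $\varepsilon\in(0,1)$ such that, along every solution, every run executed after $t_0$ has acceptance probability at most $1-\varepsilon$. Then (1) is SiISS with $\gamma(s)=\sqrt2s$.*

Proof: See Appendix A.2. □

**Lemma 3.3** *Given runs $\mathcal R_1,\mathcal R_2,\dots$ and $\tau_D>0$, there is a JLC signal with dwell time $\tau_D$ that executes them on disjoint intervals $I_1,I_2,\dots$ and has the following property. For any weights satisfying Assumption 2, if the acceptance probabilities $p_j$ satisfy $\sum_j(1-p_j)<\infty$ along every solution, then tracking fails.*

Proof: On $I_j=[t_{j-1},t_j)$, with $t_0=0$, use in backward order the modes executing $\mathcal R_j$, followed by $\mathsf R$ and $\mathsf H$. If this list has $m_j$ entries, hold each for time $\Delta_j=\tau_D+jm_j$. Every follower sees the leader in one of $\mathsf H,\mathsf S,\mathsf E$, so the signal is JLC.

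Start the walker at $\mathsf{home}$ at time $t_j$. Suppose that it jumps in every mode in which a jump is available to it. Then it either follows a clock or moves as the token of $\mathcal R_j$. It returns alive to $\mathsf{home}$ in the first case, and also in the second if the token ends in $\mathsf{acc}$. Each required jump occurs with probability at least $1-e^{-a_*\Delta_j}$. Hence $\phi_j=\Phi(t_j,t_{j-1})_{\mathsf{home},\mathsf{home}}$ is positive, and
$$\phi_j\ge(1-e^{-a_*\Delta_j})^{m_j}p_j\ge p_j-m_je^{-a_*jm_j}.$$
The last term is at most $e^{-a_*j}$ once $a_*j\ge1$. Thus $\prod_j\phi_j>0$.

Take $z\equiv0$, and let all the initial errors equal one unit vector. Along such a solution, $|x(t_j)|_{\mathcal L}\ge\phi_1\cdots\phi_j$ for every $j$. □

## 4 Connectivity and SiISS with Unknown Constant Weights

In this section, the programs have one heads cell and one tails cell. We call the arcs from these two cells to $\mathsf{out}$ *marked*.

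### 4.1 Main results

Weights are *steady* if they satisfy Assumption 2 for some bounds, and the ratio of the two marked weights is a function of $t$ alone with finite total variation on $[0,\infty)$. All positive constant weights are steady. The unmarked weights may depend freely on time and state.

**Theorem 4.1** *From a coin automaton $\mathcal A$ one can compute a library $\mathcal P(\mathcal A)$, with one leader and one feedback arc, such that:*

*(i) If $\mathcal A$ has no positive word, then JLC is sufficient for $\mathcal P(\mathcal A)$ for all steady weights and all $\tau_D>0$.*

*(ii) If $\mathcal A$ has a positive word, then for every $\tau_D>0$ there is a single JLC signal with dwell time $\tau_D$ under which tracking fails for all steady weights.*

Call a library *good* if JLC is sufficient for all constant weights and all dwell times. Call it *bad* if JLC is sufficient for no constant weights and no dwell time.

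**Corollary 4.1** *Among libraries with one leader and one feedback arc, no recursively enumerable set contains all the good ones and none of the bad ones. In particular, for each fixed $\tau_D$, it is undecidable whether JLC is sufficient for unit weights, for some constant weights, for almost all constant weights, or for all constant weights.*

Proof: By Theorem 4.1, such a set would let us enumerate the coin automata with no positive word. Those with a positive word are enumerated by trying all words. This contradicts Lemma 2.1. Each listed property holds for good libraries and fails for bad ones. □

**Remark 4.1** Any correct and effectively enumerable list of checkable sufficient conditions must therefore miss some good library with one feedback arc. With no feedback arc, every library is good by [1, Theorem 5.3].

**Remark 4.2** For $z\equiv0$, the leader is an ordinary agent without neighbors. JLC then says that the union graph over every $[t,\infty)$ has a directed spanning tree. So the same conclusions hold for the linear consensus protocol under this condition.

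### 4.2 Proof of Theorem 4.1

Add two symbols $\top,\bot$ to the state set, with payoffs
$$f(\top)=f(\bot)=0.\tag{4}$$
We keep the notation $Q$ for the original states. Besides $\mathsf{hub}$, $\mathsf{acc}$ and the coin cells, the program has cells $\mathsf{rej},c_1,c_2$. For each sign $\nu\in\{+,-\}$, it also has cells $(\nu,q)$ for $q\in Q\cup\{\top,\bot\}$ and $(\nu,q)'$ for $q\in Q$. Define the following sequences of instructions.

**Flip$(c;c',c'')$.** Apply $\mathrm{Toss}(c)$. Move each heads cell to $c'$ and each tails cell to $c''$.

**Step$(e)$, for $e\in\Sigma$.** For each $\nu$ and each $q\in Q$ in turn, apply
$$
\mathrm{Flip}\big((\nu,q);c_1,c_2\big),\quad
\mathrm{Flip}\big(c_1;(\nu,\top),(\nu,\delta_0(q,e))'\big),\quad
\mathrm{Flip}\big(c_2;(\nu,\delta_1(q,e))',(\nu,\bot)\big).
$$
Then move every $(\nu,q)'$ to $(\nu,q)$. A token in $(\nu,q)$ with $q\in Q$ is thus tossed twice. The outcomes HH, HT, TH, TT lead to $\top,\delta_0(q,e),\delta_1(q,e),\bot$, respectively.

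**Trial on a word $\omega$.** Apply the steps for the letters of $\omega$. For each $\nu$ and $q\in Q\cup\{\top,\bot\}$, move $(\nu,q)$ to $(\nu,q_0)'$ if $f(q)$ is nonzero with sign $\nu$, and to $\mathsf{hub}$ otherwise. Then move both cells $(\nu,q_0)'$ to $(\nu,q_0)$.

**Round.** Open with $\mathrm{Flip}(\mathsf{hub};(+,q_0),(-,q_0))$. Perform any number of trials on any words. Finally move $(+,q_0)$ to $\mathsf{acc}$ and $(-,q_0)$ to $\mathsf{rej}$.

The nonempty sequences of rounds form a regular language. So we can compute a program whose runs spell exactly these sequences. Let $\mathcal P(\mathcal A)$ be its library.

A token that begins a trial in $(\nu,q_0)$ ends it there or in $\mathsf{hub}$. Let $g^\nu$ be the probability of the first event.

**Lemma 4.1** *Let $p$ be the acceptance probability of a run, and let $\chi\in(0,1)$.*

*(a) If all opening biases are at most $1-\chi$, and $g^+\le g^-$ in every trial, then $p\le1-\chi$.*

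*(b) Suppose the run has $N$ rounds of $K$ trials each. If all opening biases are at least $\chi$, and every trial has $g^+\ge g_0>0$ and $g^-\le\lambda g^+$ with $\lambda<1$, then*
$$1-p\le\lambda^K/\chi+(1-\chi g_0^K)^N.$$

Proof: Consider a round with opening bias $\xi$. Let $G^\pm$ be the product of $g^\pm$ over its trials. A token in $\mathsf{hub}$ ends the round in $\mathsf{acc}$ with probability $\xi G^+$, in $\mathsf{rej}$ with probability $(1-\xi)G^-$, and otherwise in $\mathsf{hub}$. It never leaves $\mathsf{acc}$ or $\mathsf{rej}$.

In case (a), $\chi\,\xi G^+\le(1-\chi)(1-\xi)G^-$. Weighting by the probability of starting the round in $\mathsf{hub}$ and summing over rounds gives $\chi p\le(1-\chi)(1-p)$.

In case (b), $(1-\xi)G^-\le(\lambda^K/\chi)\,\xi G^+$, so the token ends in $\mathsf{rej}$ with probability at most $\lambda^K/\chi$. It ends in $\mathsf{hub}$ with probability at most $(1-\chi g_0^K)^N$. □

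The bound in (b) can be made arbitrarily small by choosing first $K$ and then $N$.

Suppose for the moment that all tosses within the $i$th step of a trial have the same bias $\xi_i$. Then HT and TH are equally likely, and (4) gives
$$g^\pm=\pi^\pm(\omega)\prod_{i=1}^{|\omega|}2\xi_i(1-\xi_i).\tag{5}$$
The unknown factor is the same for both signs.

For steady weights, $h$ in (3) is a function of time with finite variation. Its values lie in $[\chi,1-\chi]$, where $\chi=a_*/(a_*+a^*)$. Consider a run executed on an interval $I$. Within each step, replace all biases by the first one, and call the resulting acceptance probability $\tilde p$. A token is tossed at most twice per step. Each bias has changed by at most the variation of $h$ over the time occupied by that step. Coupling the two tokens gives
$$|p-\tilde p|\le2\operatorname{Var}_I h.\tag{6}$$

*Part (i).* By (5) and Lemma 4.1(a), $\tilde p\le1-\chi$. Choose $t_0$ with $\operatorname{Var}_{[t_0,\infty)}h\le\chi/4$. By (6), every run executed after $t_0$ has $p\le1-\chi/2$. Lemma 3.2 gives SiISS.

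*Part (ii).* Let $\omega$ be positive. Put $\lambda=\pi^-(\omega)/\pi^+(\omega)<1$ and $\chi_j=1/(j+1)$. If the biases lie in $[\chi_j,1-\chi_j]$ and are constant within each step, then (5) gives
$$g^-=\lambda g^+,\qquad g^+\ge\chi_j^{|\omega|}\pi^+(\omega).$$
By Lemma 4.1(b), there is a run $\mathcal R_j$, using only trials on $\omega$, whose acceptance probability is at least $1-2^{-j}$ for all such biases.

Take the signal that Lemma 3.3 assigns to these runs. It does not depend on the weights. For any steady weights, $\chi_j\le\chi$ for all large $j$, and then
$$1-p_j\le2^{-j}+2\operatorname{Var}_{I_j}h.$$
The right side is summable, so tracking fails. □

## 5 Connectivity and SiISS with Time-Varying Weights

We now allow all weights permitted by Assumption 2 with given bounds. The bias can then change from toss to toss, and (5) no longer applies.

### 5.1 Main results

Fix any $b_*,\tau_D>0$. We say that JLC is *sufficient within* $[a_*,a^*]$ if it is sufficient for all weights satisfying Assumption 2 with these bounds.

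**Theorem 5.1** *Let $\rho\ge1$ be rational. From a coin automaton $\mathcal A$ one can compute a library $\mathcal P_\rho(\mathcal A)$, with one leader and one feedback arc, such that for all $a_*,b_*,\tau_D>0$, JLC is sufficient within $[a_*,\rho a_*]$ if and only if $\mathcal A$ has no positive word. Hence this property is undecidable for each fixed rational $\rho\ge1$.*

In the bidirectional and acyclic cases of [1], the values of the bounds do not affect sufficiency. With one feedback arc they do.

**Theorem 5.2** *There are libraries with one leader and one feedback arc having the following properties, for all $b_*,\tau_D>0$.*

*(i) For each rational $\rho\ge1$, there is a library for which JLC is sufficient within $[a_*,a^*]$ if and only if $a^*/a_*\le\rho$.*

*(ii) There is a good library for which JLC is not sufficient within any $[a_*,a^*]$ with $a^*>a_*$. In the counterexample, all weights but one are constant, and that one is a convergent function of time.*

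**Remark 5.1** The library in (ii) is of the form $\mathcal P(\mathcal A)$. So finite variation cannot be weakened to convergence in Theorem 4.1(i).

**Remark 5.2** The library in Theorem 5.1 depends on $\rho$. We make no undecidability claim for irrational ratios, or for sufficiency within all bounds simultaneously. In all our reductions, the numbers of followers and modes grow with $\mathcal A$.

### 5.2 Proofs

The idea is to make heads the favorable outcome of every toss in a step, and to cap its probability at $1/2$.

**Proof of Theorem 5.1:** Write $\rho=l/k$ with positive integers $k,l$. Use the program of Section 4.2 with $k$ heads cells and $l$ tails cells, and replace (4) by
$$f(\top)=1,\qquad f(\bot)=-1.$$
Lemma 4.1 is unaffected. If $a^*\le\rho a_*$, then (3) gives
$$h(t)\le\frac{ka^*}{ka^*+la_*}\le\frac12.$$

When all biases equal $1/2$, each step sends a token with state in $Q$ to each of $\top,\bot$ with probability $1/4$. Otherwise it makes a fair transition of $\mathcal A$. The values of $g^\pm$ are then
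$$\bar g^\pm=\tfrac12\big(1-2^{-|\omega|}\big)+2^{-|\omega|}\pi^\pm(\omega).\tag{7}$$

We claim that arbitrary biases at most $1/2$ give
$$g^+\le\bar g^+,\qquad g^-\ge\bar g^-.\tag{8}$$
Take a terminal reward with values in $[0,1]$, equal to $1$ at $\top$ and to $0$ at $\bot$. Consider a state $q$ before the step for a letter $e$. Let $V_0,V_1$ be the expected rewards from $\delta_0(q,e),\delta_1(q,e)$ after this step. If the three flips for $q$ have biases $\xi,\xi',\xi''\le1/2$, the expected reward from $q$ is
$$
\xi\big[\xi'+(1-\xi')V_0\big]+(1-\xi)\xi''V_1
\le\xi\,\frac{1+V_0}{2}+(1-\xi)\frac{V_1}{2}
\le\frac{1+V_0+V_1}{4}.
$$
The last inequality uses $1+V_0\ge V_1$. The right side is the value for fair tosses, and it is nondecreasing in $V_0$ and $V_1$. By backward induction, fair tosses maximize the expected reward. Applying this to the indicators of $\{f=1\}$ and $\{f\ne-1\}$ proves (8).

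If there is no positive word, (7) and (8) give $g^+\le g^-$ in every trial. By Lemma 4.1(a), every executed run has $p\le1/2$. Lemma 3.2 gives SiISS.

If $\omega$ is positive, give weight $\rho a_*$ to the arcs from the heads cells to $\mathsf{out}$. Give weight $a_*$ to all other follower arcs and $b_*$ to the leader arcs. Then $h\equiv1/2$, and $g^+>g^-$ on $\omega$ by (7). Lemma 4.1(b) gives runs with $p_j\ge1-2^{-j}$, and tracking fails by Lemma 3.3. □

**Proof of Theorem 5.2:** (i) Take $\mathcal P_\rho(\mathcal A)$, where $\mathcal A$ has one letter and one state, of payoff $0$. There is no positive word, so JLC is sufficient when $a^*/a_*\le\rho$.

If $a^*/a_*>\rho$, give the heads arcs weight $a^*$ and all other follower arcs weight $a_*$. Every toss then has the same bias $\xi>1/2$. A one-letter trial has
$$g^+=\xi^2>(1-\xi)^2=g^-.$$
Tracking fails by Lemmas 4.1(b) and 3.3.

(ii) Let $\mathcal A$ have one letter and states $q_0,q_+,q_-$ with payoffs $0,1,-1$. Let $\delta_0\equiv q_+$ and $\delta_1\equiv q_-$. Then $\pi^+=\pi^-$ on all words, so $\mathcal P(\mathcal A)$ is good.

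Put $\alpha_j=a_*+(a^*-a_*)/j$ and $\xi_j=\alpha_j/(\alpha_j+a_*)$. In the $j$th run, give bias $\xi_j$ to the flips that a step performs for the sign $-$. Give bias $1/2$ to all other flips. A one-letter trial then has
$$g^+=\tfrac14>\xi_j(1-\xi_j)=g^-.$$
By Lemma 4.1(b), choose $\mathcal R_j$ with $p_j\ge1-2^{-j}$, and take the signal of Lemma 3.3.

To realize these biases, keep all weights at $a_*$ or $b_*$, except that of the heads arc. On the phase 3 interval of each toss of $\mathcal R_j$, set this weight to $\alpha_j$ or $a_*$ as required. Extend it linearly between these intervals and constantly before the first. It is continuous, lies in $[a_*,a^*]$, and tends to $a_*$. Tracking fails by Lemma 3.3. □

## 6 Conclusions

This paper examined how far the acyclic case of the equivalence between JLC and SiISS can be extended. With one feedback arc, no algorithm can even distinguish the libraries for which the equivalence holds for all constant weights from those for which it holds for none. Undecidability persists for time-varying weights within bounds of any fixed rational ratio. For these problems, further checkable sufficient conditions may be found, but no effective list of them can be complete.

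## Appendix

**A.1 Proof of Lemma 2.1**

Take a probabilistic automaton with transition matrices $M_e$ and acceptance probability $P(\cdot)$. Let $D\le2^r$, with $r\ge1$, be a common denominator of the entries.

The coin automaton reads its input in blocks of $r$ letters. It stores the current original state $q$, the first letter $e$ of the block, and the bits drawn within the block. At the end of the block, $D\,M_e(q,q')$ of the $2^r$ bit strings lead to $q'$, for each $q'$. The remaining strings lead to an absorbing state of payoff $0$. States inside a block also have payoff $0$. Original states have payoff $1$ if accepting and $-1$ otherwise.

If $r$ does not divide $|\omega|$, then $\pi^\pm(\omega)=0$. If $|\omega|=jr$, and $\omega'$ is formed by the first letters of the blocks, then
$$\pi^+(\omega)-\pi^-(\omega)=(D/2^r)^j\,\big(2P(\omega')-1\big).$$
So a positive word exists exactly when $P(\omega')>1/2$ for some $\omega'$. □

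**A.2 Proof of Lemma 3.2**

An arc enters $\mathsf{sen}$ only in $\mathsf H$, and no arc enters $\mathsf{home}$ in $\mathsf H$. A JLC signal therefore has infinitely many switching intervals with mode $\mathsf H$. Let $[s,t)$, with $s>\max\{t_0,0\}$, begin with one of them and end with the next. Put $\theta=1-e^{-a_*\tau_D}$. We show that
$$\|\Phi(t,s)\|\le1-\frac{a_*}{3a^*}\,\theta^3\,\big(1-e^{-b_*\tau_D}\big)\,\varepsilon.\tag{9}$$
There are infinitely many disjoint intervals of this kind, and they do not depend on the solution. So (9) gives $\|\Phi(t,0)\|\to0$ uniformly over solutions, and (2) yields SiISS.

Let $\mu_0,\dots,\mu_N$ be the modes of the switching intervals of $[s,t)$, in the order in which the walker meets them. Then $\mu_0=\mu_N=\mathsf H$, and consecutive modes differ.

Call the walker *exposed* if it begins one of these intervals at a node that sees the leader. Such a node is not an endpoint of any jump of that mode. Hence the walker is never killed before it is exposed, and once exposed it is killed with probability at least $1-e^{-b_*\tau_D}$. It suffices to show that, from every starting node, the probability of exposure is at least $\theta^3\varepsilon a_*/(3a^*)$.

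A walker starting outside $\{\mathsf{out},\mathsf{home}\}$ is exposed at once. Otherwise it ends $\mu_0$ at $\mathsf{home}$ with probability at least $\theta$. It is then exposed in $\mu_1$ unless $\mu_1=\mathsf S$, so assume $\mu_1=\mathsf S$.

Each of $A(\mathsf S)$, $B(\mathsf S)$ and $\mathsf{hub}$ is now the walker's position at the end of $\mu_1$ with probability at least $\theta^2a_*/(3a^*)$. We show that from one of these positions, exposure has probability at least $\min\{\theta,\varepsilon\}\ge\theta\varepsilon$.

Let $m\ge1$ be maximal with $\mu_1\to\cdots\to\mu_m$. Since $\mathsf H$ is not a successor of any mode, $m<N$. There are two cases.

*Case 1: $\mu_m\ne\mathsf E$.* Then $\mu_m$ has a private node. Suppose it is $A(\mu_m)$; the argument for $B$ is identical. Start from $A(\mathsf S)$.

For $2\le i\le m$, a walker not exposed in $\mu_2,\dots,\mu_i$ begins $\mu_i$ at $A(\mu_{i-1})$. This holds for $i=2$. If it holds for some $i<m$, the walker ends $\mu_i$ at $A(\mu_{i-1})$ or $A(\mu_i)$ by Lemma 3.1(ii). In the first event it is exposed in $\mu_{i+1}$ by Lemma 3.1(iv). This proves the claim by induction.

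Consequently, with probability at least $\theta$, the walker has already been exposed or ends $\mu_m$ at $A(\mu_m)$. This is also true when $m=1$. The mode $\mu_{m+1}$ is neither $\mu_m$ nor a successor of it, so $A(\mu_m)$ sees the leader in $\mu_{m+1}$. Exposure thus has probability at least $\theta$.

*Case 2: $\mu_m=\mathsf E$.* Then $\mu_1,\dots,\mu_m$ execute a run. Start from $\mathsf{hub}$, and consider the nine phases of an instruction.

A walker in a cell other than the source stays there throughout. A walker in the source must jump in each of phases 1, 2 and 3. Otherwise it is exposed at the source in phase 2, at $\mathsf{in}$ in phase 3, or at $\mathsf{out}$ in phase 4. After these three jumps it rests in a cell, whose conditional law is the one prescribed by the instruction.

The cell-to-cell probabilities of passing through an instruction without exposure are therefore entrywise at most those of the token. In $\mathsf E$, every cell except $\mathsf{acc}$ sees the leader. So the probability of avoiding exposure is at most the acceptance probability of the run, which is at most $1-\varepsilon$.

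This proves (9). □

## References

[1] G. Shi, Y. Hong and K. H. Johansson, Connectivity and set tracking of multi-agent systems guided by multiple moving leaders, *IEEE Trans. Automat. Control* 57, 2012. Theorem numbers refer to arXiv:1112.1335.

[2] A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, *IEEE Trans. Automat. Control* 48, 2003.

[3] L. Moreau, Stability of multiagent systems with time-dependent communication links, *IEEE Trans. Automat. Control* 50, 2005.

[4] J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, *IEEE Trans. Automat. Control* 58, 2013.

[5] G. Shi and K. H. Johansson, The role of persistent graphs in the agreement seeking of social networks, *IEEE J. Sel. Areas Commun.* 31, 2013.

[6] S. Martin and J. M. Hendrickx, Continuous-time consensus under non-instantaneous reciprocity, *IEEE Trans. Automat. Control* 61, 2016.

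[7] V. D. Blondel and A. Olshevsky, How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard, *SIAM J. Control Optim.* 52, 2014.

[8] V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems Control Lett.* 41, 2000.

[9] I. O. Shevchenko, J. Liu and X. Liu, Uniform stability of continuous-time switched linear systems is undecidable, arXiv:2612.44214.

[10] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[11] A. Condon and R. J. Lipton, On the complexity of space bounded interactive proofs, *Proc. FOCS*, 1989.

[12] C. Baier, N. Bertrand and M. Größer, On decision problems for probabilistic Büchi automata, *Proc. FoSSaCS*, 2008.

[13] H. Gimbert and Y. Oualhadj, Probabilistic automata on finite words: decidable and undecidable problems, *Proc. ICALP*, 2010.

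[14] N. Fijalkow, H. Gimbert and Y. Oualhadj, Deciding the value 1 problem for probabilistic leaktight automata, *Proc. LICS*, 2012; arXiv:1104.3055.

[15] N. Fijalkow, H. Gimbert, F. Horn and Y. Oualhadj, Two recursively inseparable problems for probabilistic automata, *Proc. MFCS*, 2014.

[16] J. von Neumann, Various techniques used in connection with random digits, *Nat. Bur. Standards Appl. Math. Ser.* 12, 1951.
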